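# Discrete-time Negative Imaginary Feedback as Alternating Descent: An Elementary Stability Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the stability theorem of Shi, Petersen and Vladimirov for a discrete-time negative imaginary (NI) system in feedback with an output strictly negative imaginary system, one of the two outputs being advanced by a step. The loop is shown to update its two states in turn, with neither update increasing a common energy function. Asymptotic stability then follows from two applications of the extreme value theorem, for both placements of the advance, without Lyapunov's theorem or LaSalle's principle. As in the original, the energy is assumed continuous and positive definite, and a detectability condition is imposed. The closed-loop map is assumed continuous near the origin. The original proof uses this tacitly, and an example shows that the theorem is false without it. The same viewpoint gives a short proof of the matrix characterization of linear NI systems with quadratic storage and no eigenvalue at one.

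## 1. INTRODUCTION

Negative imaginary (NI) systems theory originates in the work of Lanzon and Petersen (2008) on positive feedback control of flexible structures. Its nonlinear version, developed by Ghallab et al. (2018), describes an NI system as one whose stored energy grows no faster than the power $u^T\dot y$ supplied to it.

For digital control, Shi et al. (2023) introduced a discrete-time NI property that is preserved by zero-order hold (ZOH) sampling. It differs from the earlier notion of Ferrante et al. (2017), which corresponds to the bilinear transform. Their main result concerns an NI system in positive feedback with an output strictly negative imaginary (OSNI) system. Under an energy condition and a detectability condition, the loop is asserted to be asymptotically stable when the output of the OSNI system (their Theorem 1) or of the NI system (their Theorem 2) is advanced by one step.

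Their proof expands the increment of an energy function $W$ and cancels the cross terms. It then invokes Lyapunov's direct method (Kalman and Bertram, 1960) and LaSalle's invariance principle (LaSalle, 1976; Mei and Bullo, 2017), which in turn rests on the theory of limit sets. The second placement of the advance is left to an analogous derivation. The same expansion is used for hybrid controllers in Shi and Petersen (2024) and Shi et al. (2026). We know of no other proof of the general theorem.

This paper gives a proof that needs neither the expansion nor the two stability theorems. The NI inequality says that an update does not increase $V-u^Th$, where $V$ is the storage function and $h$ is the output map. The step advance makes the two systems update in turn. Hence the loop is an alternating descent of $W$, whichever system moves first. Stability follows by minimizing $W$ over the points that leave a ball, and convergence by minimizing $W$ over the closure of a trajectory.

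The function $W$ and the fact that it does not increase are due to Shi et al. (2023). Alternating descent is a classical scheme in optimization; see e.g. Zangwill (1969) and Tseng (2001). Our stability step is a form of Lyapunov's sublevel set argument. Our convergence step uses the idea behind the theorems of Barbashin and Krasovskii (1952) and LaSalle, through the familiar device of taking an extremal point of a compact invariant set. We claim no new general stability principle. The contribution is the identification of the NI loop with alternating descent, and the short self-contained proof that results.

One hypothesis needs comment. The theorems in Shi et al. (2023) do not list continuity of the dynamics, but the invariance principle cited in their proof (Mei and Bullo, 2017, Theorem 1) requires it. We assume continuity of the closed-loop map near the origin only, and we show that both theorems are false if it is omitted.

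Section 2 recalls the NI and OSNI properties and puts them in descent form. Section 3 contains the stability theorem, its proof and the counterexample. Section 4 applies the descent form to linear systems, and Section 5 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $A^T$ is the transpose of $A$, and $A^{-T}=(A^{-1})^T$. For a symmetric matrix, $P>0$ and $P\ge0$ mean positive definite and positive semidefinite. A function is positive definite if it vanishes at the origin and is positive elsewhere. An equilibrium is asymptotically stable if it is Lyapunov stable and attracts all trajectories starting in some neighbourhood of it.

## 2. DISCRETE-TIME NI SYSTEMS IN DESCENT FORM

Consider the systems

$$H_1:\quad x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k),\tag{1}$$

$$H_2:\quad \hat x_{k+1}=\hat f(\hat x_k,\hat u_k),\qquad \hat y_k=\hat h(\hat x_k),\tag{2}$$

with states $x_k\in\mathbb R^n$ and $\hat x_k\in\mathbb R^m$, and with inputs and outputs in $\mathbb R^p$.

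**Definition 1** (Shi et al., 2023). The system $H_1$ is *NI* if there is a continuous positive definite function $V$ such that, for all states and inputs,

$$V(x_{k+1})-V(x_k)\le u_k^T(y_{k+1}-y_k).$$

The system $H_2$ is *OSNI* if there are a continuous positive definite function $\hat V$ and a number $\epsilon>0$ such that, for all states and inputs,

$$\hat V(\hat x_{k+1})-\hat V(\hat x_k)\le \hat u_k^T(\hat y_{k+1}-\hat y_k)-\epsilon\|\hat y_{k+1}-\hat y_k\|^2 .$$

Put $V_u(x)=V(x)-u^Th(x)$ and $\hat V_{\hat u}(\hat x)=\hat V(\hat x)-\hat u^T\hat h(\hat x)$. The two inequalities then read

$$V_u(f(x,u))\le V_u(x),\tag{3}$$

$$\hat V_{\hat u}(\hat f(\hat x,\hat u))\le \hat V_{\hat u}(\hat x)-\epsilon\|\hat h(\hat f(\hat x,\hat u))-\hat h(\hat x)\|^2 .\tag{4}$$

In mechanical terms, $V_u$ is the stored energy plus the potential of the constant force $u$.

## 3. STABILITY OF THE INTERCONNECTION

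The step advance can be placed in two ways:

$$\text{(a)}\quad \hat u_k=y_k,\ \ u_k=\hat y_{k+1};\qquad\qquad \text{(b)}\quad u_k=\hat y_k,\ \ \hat u_k=y_{k+1}.$$

In the terminology of Shi et al. (2023), loop (a) joins an NI system to a step advanced OSNI system, and loop (b) joins a step advanced NI system to an OSNI system.

Write $z=(x,\hat x)$. Define two maps, each of which updates one system while the other is held fixed:

$$\Phi_1(x,\hat x)=\big(f(x,\hat h(\hat x)),\ \hat x\big),\qquad \Phi_2(x,\hat x)=\big(x,\ \hat f(\hat x,h(x))\big).$$

The closed loop is $z_{k+1}=\Phi(z_k)$, where $\Phi=\Phi_1\circ\Phi_2$ in case (a) and $\Phi=\Phi_2\circ\Phi_1$ in case (b).

**Assumption 1.** Every closed-loop trajectory along which $u_k$ is constant reaches $z=0$.

Assumptions 1 and 2 of Shi et al. (2023) are phrased for the open-loop cascade of the two systems. They require the states to vanish after finitely many steps whenever a constant input to the cascade is reproduced at its output. A closed-loop trajectory with constant $u_k$ is a cascade trajectory of this kind. Their assumptions therefore imply ours in cases (a) and (b), respectively.

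**Theorem 1.** *Let an NI system $H_1$ and an OSNI system $H_2$ be connected as in (a) or (b), with $\Phi$ continuous on a neighbourhood of the origin. Suppose that Assumption 1 holds and that*

$$W(x,\hat x)=V(x)+\hat V(\hat x)-h(x)^T\hat h(\hat x)$$

*is continuous and positive definite. Then the origin is an asymptotically stable equilibrium of the closed loop.*

**Proof.** *Descent.* With $y=h(x)$ and $\hat y=\hat h(\hat x)$,

$$W(x,\hat x)=V_{\hat y}(x)+\hat V(\hat x)=V(x)+\hat V_{y}(\hat x).$$

By the first form and (3), $\Phi_1$ does not increase $W$. By the second form and (4), $\Phi_2$ lowers $W$ by at least $\epsilon$ times the squared change in $\hat y$. So, in either order,

$$W(z_{k+1})\le W(z_k)-\epsilon\|\hat y_{k+1}-\hat y_k\|^2.\tag{5}$$

In particular $W(\Phi(0))\le0$, and hence $\Phi(0)=0$.

*Stability.* Take any $r>0$ such that $\Phi$ is continuous on the ball $\|z\|\le r$. The set $\{z:\|z\|\le r\le\|\Phi(z)\|\}$ is compact and omits $0$, so $W\ge c_r$ on it for some $c_r>0$. By this and (5), $\Phi$ maps the open neighbourhood

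$$U_r=\{z:\ \|z\|<r,\ W(z)<c_r\}$$

of the origin into itself. Since $r$ can be arbitrarily small, the origin is stable.

*Convergence.* Let $K$ be the closure of a trajectory starting in $U_r$. It is compact, and $\Phi(K)\subseteq K$ by continuity. Start a second trajectory at a point where $W$ is least on $K$. This trajectory stays in $K$, so $W$ cannot decrease along it. By (5), its output $\hat y_k$ is constant, and hence so is $u_k$. Assumption 1 gives $0\in K$. The first trajectory therefore enters every $U_s$ with $0<s\le r$, and never leaves it. Thus it converges to $0$. ∎

**Remark 1.** If $\Phi$ is continuous everywhere, the last paragraph applies to every bounded trajectory. If $W$ is also radially unbounded, then (5) makes all trajectories bounded, and the origin is globally asymptotically stable.

The map $\Phi$ is continuous whenever $f,h,\hat f,\hat h$ are. In particular, ZOH sampling of a differential equation with Lipschitz right-hand side gives a continuous $f$. The next example shows that the continuity hypothesis cannot be deleted, so stating it loses nothing that the original argument establishes.

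**Example 1.** Let $n=m=p=1$, and let $h$ and $\hat h$ be the identity. Take

$$f(x,u)=\tfrac12u,\qquad \hat f(\hat x,\hat u)=\hat x+\theta(\hat x)(\hat u-\hat x),\qquad V(x)=x^2,\qquad \hat V(\hat x)=\tfrac12\hat x^2 .$$

Here $\theta(s)=1$ for $s\le0$, and $\theta(s)=1-2^j/s$ for $2^j<s\le2^{j+1}$, $j\in\mathbb Z$. Note that $0<\theta\le1$.

Inequality (3) holds because $u/2$ minimizes $V_u$. With $\delta=\theta(\hat x)(\hat u-\hat x)$, we have

$$\hat V_{\hat u}(\hat x+\delta)-\hat V_{\hat u}(\hat x)=\tfrac12\delta^2-\delta^2/\theta(\hat x)\le-\tfrac12\delta^2,$$

so (4) holds with $\epsilon=\frac12$. The function $W=(x-\frac12\hat x)^2+\frac14\hat x^2$ is continuous and positive definite.

In both loops, $\hat u_k=\hat x_k/2$ for $k\ge1$, and also for $k=0$ if $x_0=\hat x_0/2$. For these $k$,

$$\hat x_{k+1}=\hat x_k-\tfrac12\theta(\hat x_k)\hat x_k.\tag{6}$$

If $u_k$ is eventually constant, then so is $\hat x_k$, and (6) forces this constant to be zero. Then $u_k$ and $x_k$ also vanish eventually. Thus Assumption 1 holds, as do the open-loop assumptions of Shi et al. (2023).

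Now start from $z_0=(a,2a)$, where $a=2^j$. On the interval $(a,2a]$, equation (6) reads $\hat x_{k+1}=(\hat x_k+a)/2$. Hence $\hat x_k=a(1+2^{-k})\to a\ne0$. Since $a$ can be arbitrarily small, the origin is not asymptotically stable in either loop.

## 4. THE LINEAR CASE

The descent form (3) also shortens the other main computation in Shi et al. (2023). Consider the system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k.\tag{7}$$

The following result is the second part of their Theorem 3. It is obtained there by finding null vectors of a block matrix and then factorizing that matrix.

**Theorem 2.** *Suppose $\det(I-A)\ne0$ and $P=P^T>0$. The system (7) is NI with storage function $V(x)=\frac12x^TPx$ if and only if*

$$C=B^T(I-A)^{-T}P\qquad\text{and}\qquad P-A^TPA\ge0 .$$

**Proof.** Fix $u$. Let $\bar x=(I-A)^{-1}Bu$ be the corresponding equilibrium, and put $g=P\bar x-C^Tu$. The update sends $\bar x+e$ to $\bar x+Ae$, and

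$$V_u(\bar x+e)=V_u(\bar x)+g^Te+\tfrac12e^TPe.$$

So (3) says that, for all $e$,

$$g^T(I-A)e+\tfrac12e^T(P-A^TPA)e\ge0.$$

A linear form plus a quadratic form is everywhere nonnegative exactly when the linear form vanishes and the quadratic form is positive semidefinite. As $I-A$ is invertible, the linear form vanishes exactly when $g=0$. Finally, $g=0$ for every $u$ means $C^T=P(I-A)^{-1}B$. ∎

## 5. CONCLUSION

With a one step advance on either side, a loop of an NI system and an OSNI system performs alternating descent on $W$. Asymptotic stability then follows from the extreme value theorem, provided that $W$ is continuous and positive definite, Assumption 1 holds, and the closed-loop map is continuous near the origin. The last condition, implicit in the original proof, cannot be omitted. For linear systems with $\det(I-A)\neq0$, the descent form also yields the matrix conditions for a quadratic storage function, by centring the state at its equilibrium.
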